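# Message complexity of an event-triggered formation controller: a threshold at critical damping

Claude

*Autonomous unpublished manuscript*

**Abstract –** Viel, Bertrand, Piet-Lahanier and Kieffer combine a formation control law, an estimator of the neighbours' states, and a communication triggering condition (CTC). This paper keeps the first two and asks how few messages *any* CTC can use to reduce the potential energy of the formation by a fixed factor. The agents are identical, unperturbed point masses of known mass that start at rest. They have equal total spring coefficients, no reference trajectory and no deadline.

The answer depends on the overshoot $\rho$ of a single agent. On an even ring of $N$ agents with equal springs, the optimal number of messages is $N\min\{N^2,1/\rho\}$, up to a logarithmic factor. For fixed gains it is $\Theta(N^3)$ at or above critical damping and $\Theta(N)$ below it. At or above critical damping, the optimal order is determined on every graph. Below it, $O(N\log N)$ messages give any prescribed accuracy on bipartite graphs with weights bounded from below. The original CTC with zero offset needs $\Omega(N^3)$ messages on the ring on both sides of the threshold.

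**Index Terms –** Event-triggered control, formation stabilization, lower bounds, message complexity, multi-agent system (MAS).

## 1 Introduction

Event-triggered strategies aim at reducing the number of messages exchanged in a MAS. In [1], each agent computes its control input from estimates of its neighbours' states and broadcasts its own state when a CTC is met. The CTC comes from a Lyapunov analysis, and its savings are measured by simulation. These simulations suggest that some minimum amount of communication is needed, but this minimum is not characterized.

This paper studies the minimum for formation stabilization, under the hypotheses of Section 3. The control law and the estimator are those of [1], and the transmission instants are free. Four results are obtained.

1. If the agents do not overshoot, the optimal number of messages for a fixed accuracy has the order of an explicit graph parameter $\Lambda$. On a ring, $\Lambda$ has order $N^3$.
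2. If they overshoot by any fixed amount, $O(N\log N)$ messages suffice on bipartite graphs with weights bounded from below, and $O(N)$ on even rings and tori. These counts do not depend on the accuracy.
3. On even rings, the transition between the two regimes is determined up to a logarithmic factor. The lower bound holds even for schedules that create arbitrarily large oscillations.
4. With zero offset, the CTC of [1] cannot benefit from overshoot. On the ring, it then misses the optimum by a factor of order at least $N^2$.

Section 2 reviews earlier work. Sections 3 and 4 give the hypotheses and the problem. The theorems are stated and discussed in Section 5 and illustrated in Section 6. Section 7 concludes, and the proofs are in the Appendix.

## 2 Related work

Event-triggered coordination is surveyed in [2]. Most results there are sufficient conditions for convergence and for the absence of Zeno behavior. For single integrators, [3] compares level triggering with periodic triggering under noise, and [4] minimizes the number of updates in a local worst-case formulation.

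For distributed averaging on a line, a class of memoryless updates needs $\Omega(N^2)$ rounds [5]. With added momentum, $O(N)$ rounds, hence $O(N^2)$ broadcasts, give a fixed accuracy, also for formation maintenance [6]. That improvement changes the update law, which is fixed here.

The closest lower bounds concern instantaneous averaging at one vertex at a time. A cubic bound for all sequences of moves on the line underlies the solution of the overhang problem [7], and was extended to other graphs in [8]. Amir, Nazarov and Peres [9] prove lower bounds valid for every update sequence on particular graphs, including a cubic bound on the cycle. Graph-dependent estimates for random sequences appear in [10, 11]. These processes obey a maximum principle. Here the agents move simultaneously, use outdated information, and obey no maximum principle when they overshoot. We know of no earlier result locating the threshold or giving the dependence on the overshoot.

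Several known ideas are used. The upper bound of Theorem 1 is the $\ell^1$ analysis of greedy coordinate descent in [12]. Comparison with a nonnegative iteration is classical for asynchronous relaxation [13]. Acting at half-periods of a damped oscillation is the principle of Posicast control [14], and here it produces over-relaxation [15]. Lemma 4 uses a one-dimensional Nash-type inequality and the covering argument of the Hardy–Littlewood maximal theorem.

## 3 Notations and hypotheses

There are $N$ agents with coordinates $q_i\in\mathbb R^n$. They communicate over a connected undirected graph $\mathcal G$ of maximum degree $\Delta$. The spring coefficients $k_{ij}=k_{ji}$ are positive on edges and zero elsewhere, with $k_{ii}=0$. The following is assumed.

- **A1)** After compensation of gravity, $m\ddot q_i=\tau_i$ with a known mass $m$. There is no perturbation, and $\dot q_i(0)=0$.
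- **A2)** The target formation is constant and there is no reference trajectory ($k_0=0$ in [1]).
- **A3)** The sum $\alpha=\sum_jk_{ij}$ does not depend on $i$, as in the example of [1].
- **A4)** The gains satisfy $k_p,k_g>0$ and $k_s>mk_p\max\{1,\alpha\}$. For $\alpha\le1$, this follows from the gain condition of [1].
- **A5)** Messages are neither lost nor delayed.

The matrix $A=[a_{ij}]=[k_{ij}/\alpha]$ is symmetric and stochastic. Let $a$ be its smallest positive entry, $A_S$ its principal submatrix on a set $S$, and $L=I-A$. A vector $b\in\mathbb R^N$ is called a *profile*, and $Lb$ is its *residual*. Define

$$Q(b)=b^TLb,\qquad D(b)=\min_{c\in\mathbb R}\|b-c\mathbf 1\|_1,\qquad \Lambda=\max_{Q(b)>0}\frac{D(b)^2}{Q(b)}.\tag{1}$$

Since $a_{ii}=0$, replacing $b_i$ by $(Ab)_i$ lowers $Q$ by exactly the square of the change in $b_i$.

Rings and tori always have equal weights and an even side of length at least 4. On a ring, $N^3/32\le\Lambda\le N^3/8$, see Appendix 8.6.

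## 4 Formation control problem

### 4.1 Distributed control and estimator

Let $x_i=q_i-q_i^*$, where $q^*$ is a fixed configuration realizing the target formation. The potential energy is

$$P=\frac12\sum_{i,j}k_{ij}\|x_i-x_j\|^2 .$$

For $n=1$, one has $P=\alpha Q(x)$. With

$$\bar g_i=\sum_jk_{ij}(x_i-\hat x_j),\qquad \bar s_i=\dot x_i+k_p\bar g_i,$$

the control law and the estimator of [1], with the parameter estimate held at its true value, read

$$\tau_i=-k_s\bar s_i-k_g\bar g_i-mk_p\dot{\bar g}_i,\qquad m\ddot{\hat x}_j=-k_s\dot{\hat x}_j .\tag{2}$$

Derivatives are taken between messages. A message from Agent $j$ resets $(\hat x_j,\dot{\hat x}_j)$ to $(x_j,\dot x_j)$. Every agent sends a message at $t=0$.

Put $\beta=k_s/m$, $\kappa=k_p\alpha$, $\delta=(\beta+\kappa)/2$ and $\nu=\beta\kappa+k_g\alpha/m$. Then (2) gives

$$\ddot x_i+2\delta\dot x_i+\nu x_i=\nu u_i,\qquad u_i=\sum_ja_{ij}\hat y_j,\qquad \hat y_j=\hat x_j+\frac\kappa\nu\dot{\hat x}_j .\tag{3}$$

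This oscillator is at least critically damped when $\delta^2\ge\nu$, that is, when

$$k_s\ \ge\ mk_p\alpha+2\sqrt{mk_g\alpha}.\tag{4}$$

Its *overshoot* $\rho$ is zero under (4). Otherwise,

$$\omega=\sqrt{\nu-\delta^2},\qquad h=\pi/\omega,\qquad \rho=e^{-\delta h}\in(0,1).$$

### 4.2 Communication cost

**Definition 1.** A *schedule* is a list of transmission instants and senders. Let $N_m(t)$ be the number of messages in $[0,t]$, including the $N$ initial ones. A finite schedule *achieves accuracy* $\varepsilon\in(0,1)$ if $\lim_{t\to\infty}P(t)\le\varepsilon P(0)$. The *message complexity* $N_m^*(\varepsilon)$ is the least number such that, from every initial configuration, some schedule with at most that many messages achieves accuracy $\varepsilon$.

Every execution of a CTC produces a schedule. The lower bounds below therefore cover distributed, centralized, dynamic and randomized conditions. They also apply to $N_m(t)$ at any finite time at which $P(t)\le\varepsilon P(0)$, for a suitable initial configuration.

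## 5 Limits of event-triggered communications

Assumptions A1–A5 are in force in Theorems 1–4.

**Theorem 1.** *Assume $\rho=0$. For every schedule and every $t$, each coordinate of the motion satisfies*

$$\|x(t)-x(0)\|_1^2\le4N_m(t)\,Q(x(0)).\tag{5}$$

*Moreover,*

$$\tfrac14(1-\sqrt\varepsilon)^2\Lambda\ \le\ N_m^*(\varepsilon)\ \le\ N+\lceil n\Lambda\ln(1/\varepsilon)\rceil .\tag{6}$$

*The upper bound in (6) also holds for $\rho>0$.* $\square$

Since $\Lambda\ge N/8$, the complexity has order $\Lambda$ on every graph, for fixed $n$ and $\varepsilon$.

**Theorem 2.** *Assume $\rho>0$ and $\mathcal G$ bipartite. Let $\ell$ be the least positive integer such that every ball of radius $\ell$ has at most $(1+\rho)^\ell$ vertices. There is a constant $C$, depending only on $\rho$ and $a$, such that*

$$N_m^*(\varepsilon)\le C\,nN\ell\qquad\text{for every }\varepsilon\in(0,1).$$

*For $n=1$, the schedule may be chosen so that no agent moves farther from its initial position than $C^\ell\max_{i,j}|x_i(0)-x_j(0)|$.* $\square$

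One always has $\ell\le\lceil\ln N/\ln(1+\rho)\rceil$. On rings and on tori of fixed dimension, $\ell$ is bounded independently of $N$.

The schedule of Theorem 2 is computed from the whole initial configuration, and its constant grows as $\rho\to0$. The next theorem shows that, on the ring, this growth is unavoidable and the global knowledge is unnecessary.

**Theorem 3.** *Let $\mathcal G$ be an even ring and $\mu=\min\{N^2,1/\rho\}$, with $1/0=\infty$.*

*(a) There are a constant $c>0$, depending only on $\kappa/\beta$, and an absolute constant $C$ such that*

$$cN\mu\ \le\ N_m^*(1/4)\ \le\ C\,nN\mu\ln(2\mu).\tag{7}$$

*(b) Assume $\rho>0$ and $N\ge12/\sqrt\rho$. For each $\varepsilon$, one fixed schedule achieves accuracy $\varepsilon$ from all initial configurations and in all dimensions. It has at most $C(\rho)N$ messages.* $\square$

The schedule in (b) is time-triggered, so the agents need only synchronized clocks to run it. A smaller $\varepsilon$ lengthens some pauses and adds no message.

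Consider now the CTC of [1, Theorem 1], with offset $\eta\ge0$ and a common value $b_0$ of its parameters $b_i$. Put $e_i=\hat x_i-x_i$ and $k_e=k_sk_p^2+k_gk_p+k_g/b_0$. After nonnegative terms are discarded, this CTC ensures that between messages

$$\alpha^2\big(k_e\|e_i\|^2+mk_p\|\dot e_i\|^2\big)+k_gb_0\|\dot x_i\|^2\le k_s\|\bar s_i\|^2+k_pk_g\|\bar g_i\|^2+\eta .\tag{8}$$

**Theorem 4.** *Let $\mathcal I(t)=\int_0^t\sum_i\|\dot x_i\|^2$. There are constants $c,C>0$, depending only on $m$, $\alpha$ and the gains, with the following properties. For every schedule, each coordinate satisfies*

$$\|x(t)-x(0)\|_1^2\le C\Delta\,N_m(t)\,\mathcal I(t).\tag{9}$$

*If (8) holds for all agents on $[0,t]$, then $\mathcal I(t)\le C(P(0)+N\eta t)$. In particular, for $\eta=0$, there is an initial configuration from which the CTC of [1] needs at least $c(1-\sqrt\varepsilon)^2\Lambda/\Delta$ messages to reach $P(t)\le\varepsilon P(0)$.* $\square$

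The same bound applies to any CTC whose Lyapunov analysis gives $\mathcal I=O(P(0))$. Inequality (9) also gives the price of the savings. From the worst initial configuration of the ring, a schedule with $O(N)$ messages must have $\mathcal I=\Omega(N^2P(0))$.

The lower bounds of Theorems 1 and 3 use the estimator only through property (H) of Appendix 8.1. They remain valid with delays, packet losses, or the constant estimator of [1]. They also extend to the adaptive controller.

**Proposition 1.** *Consider the model $m\ddot q_i+c_0\|\dot q_i\|\dot q_i=\tau_i$, started at rest, under A2–A5. Use the adaptive law and the estimator of [1], with the estimates of $(m,c_0)$ initially exact. Fix $\mathcal G$ and a bound on the number of messages. As $\theta\to0$, the motion started from $\theta x(0)$ equals $\theta x(t)+O(\theta^2)$, where $x$ solves (3) with the same schedule. The error is uniform in $t$, in the schedule, and in bounded $x(0)$.* $\square$

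For this model, the lower bounds in (6) and (7) thus hold for any accuracy strictly smaller than $\varepsilon$ and $1/4$, respectively. Theorem 3(b) holds for sufficiently small initial errors.

## 6 Examples

The double integrator example of [1] has $m=1$, $k_p=1$, $k_g=15$, $k_s=3$ and $\alpha=0.463$. With $k_0=0$, the right side of (4) is about $5.73$, and $\rho\approx0.095$. On large rings, raising $k_s$ from 3 to 6 therefore raises the message complexity from order $N$ to order $N^3$.

The ship example has $k_p=6$, $k_g=20$ and $k_s=209.8$. For a point mass $m=33.8$, the right side of (4) is about $129.3$. These gains lie on the other side of the threshold.

Table 1 collects the orders for fixed gains, dimensions and accuracy. The constants in the proofs are large, and no saving is claimed for six agents.

| Graph | Optimum, $\rho=0$ | Optimum, $\rho>0$ | CTC of [1], $\eta=0$ |
|---|---|---|---|
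| Even ring | $\Theta(N^3)$ | $\Theta(N)$ | $\Omega(N^3)$ |
| Even torus of dimension $d$ | $\Theta(N^{1+2/d})$ | $\Theta(N)$ | $\Omega(N^{1+2/d})$ |
| Bipartite, $a$ bounded from below | $\Theta(\Lambda)$ | $O(N\log N)$ | $\Omega(\Lambda)$ |

*Table 1: Worst-case numbers of messages.*

## 7 Conclusion

Under A1–A5, the number of messages that a better CTC can save in the scheme of [1] depends on the damping of each agent. On even rings and tori, the optimal order changes exactly at critical damping. On even rings, the whole transition is known up to a logarithm.

Removing this logarithm and finding the threshold on non-bipartite graphs remain open. The sensitivity of the constructed schedules to perturbations and clock errors has not been analyzed.

## 8 Appendix

### 8.1 Preliminaries

For a given schedule, the coordinates evolve independently. They are taken scalar unless stated otherwise.

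Let $z_i=x_i+\dot x_i/\beta$, so that

$$\dot x_i=\beta(z_i-x_i).\tag{10}$$

After a message from Agent $j$ at time $t_0$, the estimate $\hat x_j$ moves monotonically from $x_j(t_0)$ towards $z_j(t_0)$. Moreover, $\hat y_j=\hat x_j+\frac{\beta\kappa}{\nu}(z_j(t_0)-\hat x_j)$ and $\beta\kappa<\nu$. This gives the following property.

**(H)** *The value $\hat y_j$ lies between the values of $x_j$ and $z_j$ at an earlier message of Agent $j$.*

The MAS is *settled at $b$* if $\hat x=b$, $x=Ab$, and all velocities vanish. Without further messages, any state converges exponentially to the settled state whose profile consists of the last transmitted values $z_j$. From a settled state, one message of Agent $i$ followed by settling replaces $b_i$ by $(Ab)_i$.

An *ideal schedule* is a finite sequence of messages and pauses, where pauses may be infinite. It acts on the state as a finite product of matrices. Replace each infinite pause, except the last, by a pause of length $T$. As $T\to\infty$, the products converge. Bounds on the trajectory are preserved up to a vanishing error, because the flow between messages is bounded. An ideal schedule ending at a constant profile thus gives every accuracy $\varepsilon>0$ with the same number of messages.

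For $\rho>0$, the impulse response of (3) is $G(t)=(\nu/\omega)e^{-\delta t}\sin\omega t$. An agent at rest at time 0 satisfies

$$x_i(t)-x_i(0)=\int_0^tG(t-t')\,\big(u_i(t')-x_i(0)\big)\,dt'.\tag{11}$$

On $[0,h]$, the function $G$ is nonnegative and has integral $1+\rho$. If $u_i$ is constant, the agent is again at rest at time $h$, at the point $x_i(0)+(1+\rho)(u_i-x_i(0))$.

### 8.2 Proof of Theorem 1

Under (4) and A4, the poles $-p_1,-p_2$ of (3) satisfy $0<p_1\le p_2<\beta$. With $w_i=x_i+\dot x_i/p_2$, one has

$$\dot w_i=p_1(u_i-w_i),\qquad \dot x_i=p_2(w_i-x_i),\qquad z_i=x_i+\frac{p_2}\beta(w_i-x_i).$$

Hence $x_i(t)$ and $z_i(t)$ lie in the closed convex hull of $x_i(0)$ and the past values of $u_i$.

List the senders of the non-initial messages up to time $t$ in chronological order, breaking ties arbitrarily. Append $1,\dots,N$, so that the list has $N_m(t)$ entries. Start from $b=x(0)$ and, for each entry $i$, perform

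$$b_i\leftarrow\max\{b_i,(Ab)_i\}.$$

The profile $b$ is nondecreasing. By induction and (H), all inputs received by Agent $i$ before an entry are at most the current $(Ab)_i$, so the values $x_i,z_i$ that it sends are at most the updated $b_i$. The appended entries give $x(t)\le b$ at the end.

Each change of $b$ lowers $Q(b)$ by its square. The squared changes therefore sum to at most $Q(x(0))$, and the Cauchy–Schwarz inequality gives

$$\sum_i\big(x_i(t)-x_i(0)\big)^+\le\|b-x(0)\|_1\le\sqrt{N_m(t)\,Q(x(0))}.$$

The same argument applied to $-x$ proves (5).

Let the first coordinate of $x(0)$ attain the maximum in (1), and let the others vanish. If $P(t)\le\varepsilon P(0)$, then $D(x(t))\le\sqrt{\varepsilon\Lambda Q(x(0))}$. Thus

$$\|x(t)-x(0)\|_1\ge D(x(0))-D(x(t))\ge(1-\sqrt\varepsilon)\sqrt{\Lambda Q(x(0))}.\tag{12}$$

With (5), this gives the lower bound in (6).

For the upper bound, one has $Q(b)\le\|Lb\|_\infty D(b)$, because $Lb$ is orthogonal to $\mathbf 1$. Hence $\|Lb\|_\infty^2\ge Q(b)/\Lambda$. In each settled state, let the agent with the largest residual norm send. The sum of $Q$ over the $n$ coordinates is multiplied by at most $1-1/(n\Lambda)$. After $\lceil n\Lambda\ln(1/\varepsilon)\rceil$ messages, it is strictly below $\varepsilon$ times its initial value, unless that value was zero. Since $Q(Ab)\le Q(b)$, sufficiently long finite pauses achieve accuracy $\varepsilon$. $\blacksquare$

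### 8.3 Proof of Theorem 2

Choose signs $\sigma_i=\pm1$ that are opposite on neighbours. Products of $\sigma$ with profiles are taken componentwise.

#### 8.3.1 Stopping an oscillation at a prescribed profile

**Lemma 1.** *Let $S$ be a set of agents and $b'$ a profile. Suppose that the estimates outside $S$ are constant and agree with $b'$. Suppose that at time 0 the agents of $S$ are at rest, have just sent, and satisfy*

$$\rho\,\sigma_i\big(x_i(0)-b_i'\big)>(1+\rho)\,|(Lb')_i| .\tag{13}$$

*Let each $i\in S$ send once more, when $z_i$ first equals $b_i'$. These messages all occur by time $h$, so the MAS then settles at $b'$. Throughout, $|\hat y_i-b_i'|\le2|x_i(0)-b_i'|$ for $i\in S$.*

*Proof.* Until Agent $j\in S$ sends, $\sigma_j(z_j-b_j')$ is positive. By (10), so is $\sigma_j(x_j-b_j')$. Property (H) then gives $\sigma_j(\hat y_j-b_j')\ge0$ at all times, and this also holds outside $S$. Since neighbours have opposite signs,

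$$\sigma_i(u_i-b_i')=\sigma_i\big(A(\hat y-b')\big)_i-\sigma_i(Lb')_i\le|(Lb')_i| .$$

By (11) and (13),

$$\sigma_i\big(x_i(h)-b_i'\big)\le-\rho\,\sigma_i\big(x_i(0)-b_i'\big)+(1+\rho)|(Lb')_i|<0 .$$

Agent $i$ must therefore have sent by time $h$. For $t\le h$, the same two formulas give $\sigma_i(x_i(t)-b_i')\le2|x_i(0)-b_i'|$. The last claim follows from (H). $\blacksquare$

#### 8.3.2 Steering a set of agents

For $K\ge1$ and odd $k\ge4/\rho$, call $S$ a *$(k,K)$-cell* if

$$(1+\rho)^k\big(A_S^k+A_S^{k-1}\big)_{ij}\ge k+8K/\rho\qquad\text{for all }i,j\in S.\tag{14}$$

**Lemma 2.** *Let $S$ be a $(k,K)$-cell and let the MAS be settled at $b$. Suppose that $f=(\sigma Lb)|_S$ is nonnegative and $F=\|f\|_\infty>0$. Let $b'$ agree with $b$ outside $S$, with $\|b'-b\|_\infty\le KF$. Then an ideal schedule with $k+2$ messages per agent of $S$, and no others, leads to $b'$. During it, $\|\hat y-b\|_\infty\le5\cdot3^kF$.*

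*Proof.* Let all agents of $S$ send at times $0,h,\dots,kh$, and denote the successive profiles by $b^0,\dots,b^k$. These agents are at rest at each of these times. On $S$,

$$b^0=b-Lb,\qquad b^{j+1}=b^j-(1+\rho)Lb^j .$$

Put $B=\rho I+(1+\rho)A_S$. Conjugation by the signs changes $A_S$ into $-A_S$. Hence $\sigma Lb^j=-(-B)^jA_Sf$ on $S$, and

$$\sigma(b^k-b)=-f+(1+\rho)\sum_{j<k}(-B)^jA_Sf=-f+W(A_S)A_Sf,\tag{15}$$

where

$$W(X)=\frac{1+(\rho+(1+\rho)X)^k}{1+X}=\sum_{j=0}^{k-1}w_jX^j .$$

This is a polynomial because $k$ is odd.

The numbers $c_j=\binom kj\rho^{k-j}(1+\rho)^j$ form a unimodal sequence. Comparing coefficients from either end gives

$$w_j=c_j-c_{j-1}+\dots+(-1)^jc_0+(-1)^j=c_{j+1}-c_{j+2}+\cdots .$$

Up to the mode, the first expression is at least $-1$. From the mode onwards, the second is nonnegative. Thus $w_j\ge-1$ for all $j$. Moreover, $w_{k-1}=(1+\rho)^k$, and $w_{k-2}=c_{k-1}-c_k\ge(1+\rho)^k$ because $k\rho\ge4$.

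Since $A_S$ is substochastic, (14) and (15) give

$$\sigma_i(b_i^k-b_i)\ge(k+8K/\rho)F-kF=8KF/\rho\qquad(i\in S).$$

It follows that $\rho\,\sigma_i(b_i^k-b_i')\ge7KF$, whereas $|(Lb')_i|\le3KF$ on $S$. Condition (13) holds at time $kh$, and Lemma 1 completes the schedule.

Finally, $\|B\|_\infty\le3$ gives $\|b^j-b\|_\infty\le3^jF$, and (14) implies $K\le3^k$. The bound on $\hat y$ follows from Lemma 1. $\blacksquare$

The condition $f\ge0$ can be arranged on any set $S$, with at most one message per agent. First let the agents of $S$ with $\sigma_i=1$ and negative residual send, and let the MAS settle. Then do the same for those with $\sigma_i=-1$ and positive residual. The second step only raises the residuals of the agents with $\sigma_i=1$. This operation is called *alignment*. It does not enlarge the range of the profile.

#### 8.3.3 Sweeping the graph

**Lemma 3.** *Suppose that the agents are partitioned into $(k,K)$-cells of at most $N_c$ agents, where $2\le N_c\le N$ and $K=3N_c/a$. From any settled profile, an ideal schedule with $O(kN)$ messages leads to a constant profile. The values $\hat y_i$ stay within distance $O(3^k)$ times the initial range of the initial profile. The implied constants are absolute.*

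*Proof.* Align the whole graph. Let $b^*$ be the resulting profile and $[c-R,c+R]$ its range. One may assume $R>0$. A path between two extreme vertices gives $Q(b^*)\ge4aR^2/N$, while $Q(b^*)\le NR\|Lb^*\|_\infty$. Some cell $S_1$ therefore has $F\ge4aR/N^2$.

For any profile $b$,

$$\sigma_i(Lb)_i=\sigma_i(Lb^*)_i+\sigma_i(b_i-b_i^*)+\sum_ja_{ij}\sigma_j(b_j-b_j^*).\tag{16}$$

All intermediate targets below satisfy $\sigma(b-b^*)\ge0$, so alignment is preserved.

Let $J$ be the least integer with $K^J\ge N^2$. Use Lemma 2 to steer $S_1$ successively to $b^*+H\sigma$, for $H=K^{-J}R,\dots,K^{-1}R,R$. The first step is allowed by the bound on $F$. Each later step is allowed because (16) gives $F\ge H$ once level $H$ is reached. Then steer $S_1$ to $c\mathbf 1+2R\sigma$. Since $J=O(\ln N/\ln N_c)$ and $N_c/\ln N_c=O(N/\ln N)$, all this takes $O(kN)$ messages.

Treat the remaining cells in an order in which each is adjacent to a treated cell. By (16), the current cell has $F\ge aR$. Its distance to $c\mathbf 1+2R\sigma$ is at most $3R\le KF$, so one application of Lemma 2 takes it there.

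The MAS is now settled at $c\mathbf 1+2R\sigma$, and the true positions are $c\mathbf 1-2R\sigma$. Let every agent send. Lemma 1 then applies to the whole graph, with signs $-\sigma$ and $b'=c\mathbf 1$.

All targets lie in $[c-2R,c+2R]$. Hence $F\le4R$ at every step, which gives the bound on $\hat y$. $\blacksquare$

#### 8.3.4 Construction of the cells

Take a maximal set of centres at mutual distances greater than $2\ell$. Assign each vertex to its nearest centre, with ties broken by a fixed order of the centres. The set $S$ assigned to a centre $o$ contains the ball of radius $\ell$ about $o$. Each of its vertices is joined to $o$ by a path in $S$ of length at most $2\ell$. As $\Delta\le1/a$, the largest size $N_c$ satisfies $\ln N_c=O(\ell)$.

A walk of length $\ell$ from $o$ stays in the ball. By symmetry and the Cauchy–Schwarz inequality,

$$(A_S^{2\ell})_{oo}=\sum_i(A^\ell)_{oi}^2\ge(1+\rho)^{-\ell}.$$

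Let $k=2\ell p+4\ell+1$ with $p$ an integer. Join $i$ to $j$ through $o$, insert $p$ closed walks of length $2\ell$ at $o$, and add back-and-forth steps to reach length $k-1$ or $k$. This gives

$$(1+\rho)^k\big(A_S^k+A_S^{k-1}\big)_{ij}\ge a^{4\ell+1}(1+\rho)^{k/2}.$$

Thus (14) holds with $K=3N_c/a$ and some $k\le C(\rho,a)\ell$.

Let the MAS settle, and apply Lemma 3 to each of the $n$ coordinates in turn. A coordinate settled at a constant profile is unaffected by later messages. This proves the message bound. For $n=1$, the bound on the motion follows from Lemma 3, from (11), and from $\|G\|_{L^1}=(1+\rho)/(1-\rho)$. $\blacksquare$

### 8.4 Proof of Theorem 3

#### 8.4.1 An amplifying iteration on the ring

Overshoot allows displacements to grow exponentially with the number of messages. The next lemma bounds the number of agents that such growth can reach.

**Lemma 4.** *Let $r$ be an integer with $11\le r<N/2$. Put $\gamma=r^{-2}$ and $J=\lfloor r^3/1296\rfloor$. Start from $v=\mathbf 1$ on the ring and perform any $M$ updates*

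$$v_i\leftarrow\max\{v_i,(1+\gamma)(Av)_i\}.$$

*Then at most $20rM/J$ vertices have $v_i>4$.*

*Proof.* Write $v(t)$ for the profile after $t$ updates.

*Local estimate.* Fix a vertex $o$ and a window $(t',t]$ containing at most $J$ updates at distance less than $r$ from $o$. Let $U$ and $U'$ be the maxima of $v(t)$ and $v(t')$ on the ball of radius $r$ about $o$. We claim that

$$v_o(t)\le U'+U/2.\tag{17}$$

Put $f_i=\gamma+\mathbf 1_{\{i=o\}}/r$. Start from $p=0$ and, at each of these updates, perform $p_i\leftarrow\max\{p_i,(Ap)_i+f_i\}$. Throughout the window, one has on the ball

$$v_i\le U'+U\big(|i-o|/r+p_i\big).$$

At distance $r$, this follows from $v_i\le U$. Inside, it follows by induction from $(1+\gamma)(Av)_i\le(Av)_i+\gamma U$. It remains to show that $p_o\le1/2$.

Each change of $p$ lowers $Q(p)-2f^Tp$ by its square, and the changes sum to $\|p\|_1$. Therefore

$$Q(p)+\frac{\|p\|_1^2}J\le2\gamma\|p\|_1+\frac{2p_o}r\le\frac{\|p\|_1^2}{2J}+2\gamma^2J+\frac{2p_o}r .$$

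Suppose that $p_o>1/2$. Since $\gamma^2J\le1/(1296r)$, one gets

$$Q(p)\le4p_o/r,\qquad \|p\|_1^2\le8Jp_o/r .\tag{18}$$

The profile $p$ vanishes at both ends of the ball. Concavity of the square root and the Cauchy–Schwarz inequality give

$$2p_o^{3/2}\le\sum_i\big|p_{i+1}^{3/2}-p_i^{3/2}\big|\le\frac32\sum_i|p_{i+1}-p_i|\sqrt{\frac{p_i+p_{i+1}}2}\le\frac32\sqrt{2Q(p)\|p\|_1}.$$

With (18), this yields $p_o^3\le162J/r^3\le1/8$, a contradiction. This proves (17).

*Tracing a large value backwards.* Given $(o,t)$ with $t>0$, let $t'$ be the largest index such that $(t',t]$ contains $J$ updates at distance less than $r$ from $o$. Put $t'=0$ if there is none. By (17), some vertex $i$ within distance $r$ of $o$ satisfies

$$v_i(t)\ge\tfrac32v_o(t)\qquad\text{or}\qquad v_i(t')\ge\tfrac14v_o(t).$$

In the first case, step sideways to $(i,t)$. Otherwise, step backwards to $(i,t')$. Sideways steps increase the value at a fixed time, so repeating this rule reaches time 0.

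Start from $(o,M)$ with $v_o(M)>4$. Suppose that the path has $j+1$ backward steps and $j'$ sideways steps. Since $v(0)=\mathbf 1$, one has $(3/2)^{j'}<4^j$. Hence $j\ge1$ and $j'<4j$.

The first $j$ backward steps cross disjoint windows. Each contains $J$ updates at distance less than $5jr$ from the starting vertex. That vertex thus lies in an arc of at most $10jr$ vertices that received at least $jJ$ updates.

*Covering.* Every vertex with $v_o(M)>4$ lies in an arc with at least $J/(10r)$ updates per vertex on average. A minimal subfamily of these arcs with the same union covers each vertex at most twice. Its total length is therefore at most $20rM/J$. $\blacksquare$

#### 8.4.2 Lower bound in (7)

For $\rho=0$, use Theorem 1. For $\rho>0$, put

$$C_0=4e^{\delta/(\beta-\delta)},\qquad r=\big\lfloor\min\{N/32,(C_0\rho)^{-1/2}\}\big\rfloor .$$

The constant $C_0$ depends only on $\kappa/\beta$. If $r<11$, then $\mu$ is bounded in terms of $C_0$, and $N_m\ge N$ suffices. Assume $r\ge11$ and let $\gamma=r^{-2}$. Then $\rho<e^{-\pi}$, so $\omega<\delta$.

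By (11), the kernel mapping $u_i-x_i(0)$ to $z_i-x_i(0)$ is

$$G_z=G+\dot G/\beta=\frac{\nu\chi}\omega e^{-\delta t}\sin(\omega t+\varphi),$$

where $\chi=\sqrt{(\beta-\delta)^2+\omega^2}/\beta\le1$ and $\varphi=\arctan(\omega/(\beta-\delta))$. It has integral one and is nonnegative up to

$$t_0=h-\varphi/\omega\ge h-1/(\beta-\delta).$$

For $t\ge t_0$, one has $|G_z(t)|\le2\delta^2(t-t_0)e^{-\delta t}$. Hence

$$\|G_z\|_{L^1}\le1+4e^{-\delta t_0}\le1+C_0\rho\le1+\gamma .$$

The norm $\|G\|_{L^1}=(1+\rho)/(1-\rho)$ is also at most $1+\gamma$.

Take $x_i(0)=\cos(2\pi i/N)$. Then $Lx(0)=\lambda x(0)$ with $\lambda\le20/N^2$, so $(1+\gamma)\lambda\le\gamma/24$. Run the iteration of Lemma 4 along the list of $N_m(t)$ entries used in Appendix 8.2. By induction and (H),

$$|\hat y_j-x_j(0)|\le(v_j-1)/24 .$$

Indeed, when Agent $i$ sends, both $|x_i-x_i(0)|$ and $|z_i-x_i(0)|$ are at most

$$(1+\gamma)\Big(\frac{(Av)_i-1}{24}+\lambda\Big)\le\frac{(1+\gamma)(Av)_i-1}{24}.$$

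The appended entries give the same bound for $\xi=x(t)-x(0)$. By Lemma 4, at most $20rN_m(t)/J$ agents have $|\xi_i|>1/8$.

Suppose now that $P(t)\le P(0)/4$. One has $\|x(0)\|_2^2=N/2$ and

$$\lambda\,x(t)^Tx(0)=x(t)^TLx(0)\le\sqrt{Q(x(t))Q(x(0))}\le\lambda N/4 .$$

Hence $\xi^Tx(0)\le-N/4$, and $\|\xi\|_1\ge N/4$. Also, $Q(\xi)\le\frac94Q(x(0))$. The Cauchy–Schwarz inequality along a shortest path gives $|\xi_i-\xi_j|^2\le NQ(\xi)\le22.5$.

Either all agents have $|\xi_i|>1/8$, or $\|\xi\|_\infty\le5$. In both cases, at least $N/40$ agents have $|\xi_i|>1/8$. Therefore

$$N_m(t)\ge\frac{NJ}{800r}\ge cN\mu .$$

For a finite schedule, the argument also applies at $t=\infty$.

#### 8.4.3 Upper bound in (7)

If $\rho=0$ or $N<12/\sqrt\rho$, then $N^2\le144\mu$, and (6) suffices. Otherwise, put $s_0=\lceil5/\sqrt\rho\rceil$ and partition the ring into proper arcs with sizes in $[s_0,2s_0)$.

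Let $S$ be an arc of size $s$ in this range, and put $\vartheta=\pi/(s+1)$. The matrix $A_S$ has eigenvalues $\cos l\vartheta$ and orthonormal eigenvectors $\sqrt{2/(s+1)}\,(\sin il\vartheta)_i$, for $1\le l\le s$. Let $k'\in\{k-1,k\}$ have the parity of $i-j$. Keeping the two extreme eigenvalues and bounding the others gives

$$(A_S^{k'})_{ij}\ge\frac{16\cos^{k'}\vartheta}{(s+1)^3}-\cos^{k'}2\vartheta .$$

One has $\cos2\vartheta/\cos\vartheta\le\cos^3\vartheta\le e^{-3\vartheta^2/2}$ and $\cos^2\vartheta\ge1-\rho/2\ge1/(1+\rho)$. For $k-1\ge(s+1)^2\ln(s+1)$, it follows that

$$(1+\rho)^k\big(A_S^k+A_S^{k-1}\big)_{ij}\ge\frac{(1+\rho)^{k/2}}{(s+1)^3}.$$

For every $K\ge1$, these arcs are thus $(k,K)$-cells with $k=O(\rho^{-1}\ln(2K/\rho))$. Lemma 3 requires $K=O(s_0)$. Applied to each coordinate, it gives $O(nN\rho^{-1}\ln(2/\rho))$ messages, which proves (7).

#### 8.4.4 A fixed schedule

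Number the agents $0,\dots,N-1$ and let the MAS settle. Consider a fixed ideal schedule in which only the agents of an arc $S$ send. It changes a settled profile by a linear function of $(Lb)|_S$, because it is linear and has no effect when this vector vanishes.

First take $S=\{1,\dots,s_0\}$. Any given residual on $S$ can be brought to zero. To do so, align $S$ and, if the residual is still nonzero, apply Lemma 2 with $K=\|(I-A_S)^{-1}\|_\infty$. Apply this to a nonzero vector in the image of the residual map built so far. The rank of that map drops by at least one. After at most $s_0$ repetitions, one has a fixed schedule that cancels every residual on $S$. Its length is bounded in terms of $\rho$.

Next suppose that the residual vanishes on $\{1,\dots,j-1\}$, with $s_0<j\le N-2$. Let Agent $j+1$ send and let the MAS settle. On the arc of $s_0$ agents ending at $j+1$, only $(Lb)_j$ may now be nonzero. Lemma 2 with $K=2$ gives a schedule that adds $2(Lb)_j$ to $b_{j+1}$ and changes no other entry. By linearity, the schedule designed for $\sigma_j(Lb)_j=1$ works for every value. The residual then vanishes on $\{1,\dots,j\}$.

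After $O(N)$ messages, the profile has the form $b_i=c_1+c_2i$. Finish with the schedule that Lemma 3 provides for $b_i=i$. By linearity, the whole schedule maps every initial profile to a constant, in all coordinates at once.

Schedules fix constant profiles. With sufficiently long finite pauses, the resulting linear map therefore multiplies $Q$ by at most $\varepsilon$, uniformly over initial configurations. This proves (b). $\blacksquare$

### 8.5 Proof of Theorem 4

Between messages of its neighbours, each coordinate $f$ of $\dot x_i$ solves the stable linear equation with characteristic polynomial $(X+\beta)(X^2+2\delta X+\nu)$. Every solution satisfies

$$\int_0^T|f|\le C\Big(\int_0^Tf^2\Big)^{1/2}\qquad\text{for all }T>0 .$$

For $T\le1$, this is the Cauchy–Schwarz inequality. For $T\ge1$, it follows from the equivalence of the $L^1(0,\infty)$ and $L^2(0,1)$ norms on the three-dimensional solution space. There are at most $\Delta N_m(t)$ such intervals over all agents. Summing and using Cauchy–Schwarz again proves (9).

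The Lyapunov computation follows [1]. Put

$$g_i=\sum_jk_{ij}(x_i-x_j),\qquad s_i=\dot x_i+k_pg_i,\qquad E_i=g_i-\bar g_i=\sum_jk_{ij}e_j .$$

The function $V=\frac m2\sum_i\|s_i\|^2+\frac{k_g}2P$ is continuous at messages. By (2),

$$\dot V=\sum_i\big(-k_ss_i^T\bar s_i-k_gk_pg_i^T\bar g_i+mk_ps_i^T\dot E_i+k_g\dot x_i^TE_i\big).$$

Expand the first two products using $s_i-\bar s_i=k_pE_i$ and $g_i-\bar g_i=E_i$. Bound the other two by

$$2s_i^T\dot E_i\le\|s_i\|^2+\|\dot E_i\|^2,\qquad 2\dot x_i^TE_i\le b_0\|\dot x_i\|^2+\|E_i\|^2/b_0 .$$

One has $\sum_i\|E_i\|^2\le\alpha^2\sum_i\|e_i\|^2$, and likewise for the derivatives. Condition (8) then gives

$$2\dot V\le-\sum_i\big((k_s-mk_p)\|s_i\|^2+k_gk_p\|g_i\|^2\big)+N\eta .$$

Since $\dot x_i=s_i-k_pg_i$ and $V(0)\le(mk_p^2\alpha+k_g/2)P(0)$, integration bounds $\mathcal I(t)$ as stated. The last claim follows from (9) and (12). $\blacksquare$

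### 8.6 Complementary proof elements

#### 8.6.1 Proof of Proposition 1

Let $\zeta=(\dot x,\dot{\hat x},x-A\hat x)$. Let $\psi$ be the largest parameter error, including the values held by the estimators. The regressor and $\bar s_i$ are both $O(\|\zeta\|)$, so the parameters adapt at rate $O(\|\zeta\|^2)$. Between messages,

$$\dot\zeta=\mathcal A\zeta+O\big((\|\zeta\|+\psi)\|\zeta\|\big),$$

where the matrix $\mathcal A$, given by (2), is Hurwitz.

Suppose that, just after a message, positions and velocities are $O(\theta)$ and $\psi=O(\theta^2)$. As long as $\|\zeta\|+\psi$ is small, a quadratic Lyapunov function for $\mathcal A$ shows that $\zeta$ decays exponentially from size $O(\theta)$. Then $\psi$ remains $O(\theta^2)$, so the smallness condition persists.

The remainder in the equation for $\zeta$ is thus $O(\theta^2)$ and decays exponentially. It changes $\zeta$, and the positions obtained by integration, by $O(\theta^2)$, whatever the length of the interval. Resets are linear. Induction over the bounded number of messages proves the claim. $\blacksquare$

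#### 8.6.2 Evaluation of $\Lambda$

A profile with entries $\pm1$, as balanced as possible, has $D\ge N-1$ and $Q\le2N$. Hence $\Lambda\ge N/8$ on every graph.

Consider a torus of dimension $d$ and even side $s$, so that $N=s^d$. The smallest positive eigenvalue of $L$ is $(1-\cos(2\pi/s))/d\ge8/(ds^2)$. By Cauchy–Schwarz, $\Lambda\le dNs^2/8$.

Let $b_i$ be the cyclic distance from the first coordinate of $i$ to 0. Then $Q(b)=N/(2d)$. Pairing vertices that differ by $s/2$ in that coordinate gives $D(b)\ge\sum_i|b_i-s/4|\ge Ns/8$. Therefore

$$\frac{dNs^2}{32}\le\Lambda\le\frac{dNs^2}{8}.$$
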